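\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\congest}{\textsf{CONGEST}}
\newcommand{\bcongest}{\textsf{BCONGEST}}
\newcommand{\multitrial}{\textsc{MultiTrial}}
\newcommand{\greedytrial}{\textsc{GreedyTrial}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\poly}{poly}

\title{Coloring Fast with Broadcasts by Simulating Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Flin, Ghaffari, Halld\'orsson, Kuhn, and Nolin [SPAA'23] that a graph can be $(\Delta+1)$-colored, with high probability, in $O(\log^3\log n)$ rounds of $O(\log n)$-bit broadcasts, and in $O(\log^* n)$ rounds if $\Delta\in\Omega(\log^3 n)$. Our $O(\log^* n)$ bound already holds for $\Delta\ge\log^{2+\delta}n$, for any constant $\delta>0$.

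The algorithm computes no almost-clique decomposition. Each node runs the random greedy algorithm on its own neighborhood, as though that neighborhood were a clique, and tries the color that this run gives it. The proof uses two outside results: McDiarmid's inequality and, for small $\Delta$ only, the deterministic algorithm of Ghaffari and Kuhn. The nodes use a non-explicit table of random strings, and we do not bound their local computation or memory.
\end{abstract}

\section{Introduction}

\noindent\textbf{The coloring problem.}
A $(\Delta+1)$-coloring of a graph of maximum degree at most $\Delta$ gives each node a color in $\{1,\dots,\Delta+1\}$ that differs from the colors of its neighbors. The greedy algorithm finds one by visiting the nodes in turn. In a network, the difficulty is that nearly all nodes have to choose at once.

\paragraph{Distributed models.}
The graph $G=(V,E)$ is also the communication network. Its $n$ nodes have distinct $O(\log n)$-bit identifiers and private randomness, know $n$ and $\Delta$, and work in synchronous rounds. Local computation is free. In \congest, a node may send a separate $O(\log n)$-bit message along each edge in each round. In broadcast congest, or \bcongest, it sends a single such message, which all its neighbors hear.

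\paragraph{Distributed coloring.}
Random color trials solve the problem in $O(\log n)$ rounds of \bcongest\ \cite{Lub86,Joh99}. A long line of work \cite{SW10,BEPS16,HSS18,CLP20,HKMT21,GK21,HNT21,HKNT22,HNT22} reached $O(\log^3\log n)$ rounds in \congest, and $O(\log^* n)$ rounds on graphs of high degree. Flin, Ghaffari, Halld\'orsson, Kuhn, and Nolin \cite{FGH23} obtained both bounds in \bcongest. They split the dense part of the graph into almost-cliques, and most of their work goes into coordinating each almost-clique through broadcasts. This leads to the following question.
\begin{quote}
\emph{Can the nodes of a dense region choose distinct colors without first organizing into a cluster?}
\end{quote}

\subsection{Our Results}

They can, and this gives a short proof of the main theorem of \cite{FGH23}.

\begin{theorem}\label{thm:main}
Fix a constant $\delta\in(0,1]$. There is a \bcongest\ algorithm that, with high probability, $(\Delta+1)$-colors any $n$-node graph of maximum degree at most $\Delta$ in $O(\log^3\log n)$ rounds. If $\Delta\ge\log^{2+\delta}n$, it takes $O(\log^* n)$ rounds.
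\end{theorem}

Taking $\delta=1/2$ gives \cite[Theorem 1]{FGH23}, whose second bound assumes $\Delta\in\Omega(\log^3 n)$. The threshold $\log^{2+\delta}n$ is the one that \cite{HNT21} obtained in \congest.

\paragraph{What we do not prove.}
Flin et al.\ also give a variant for nodes with $\poly(\log n)$ memory \cite[Theorem 2]{FGH23}. We do not recover it, because our nodes store their neighborhoods. Our algorithm also uses a table of $\poly(n)$ strings that depends on $n$ and $\Delta$ but not on the graph. A random table works and exhaustive search finds one, but we give no efficient deterministic construction.

\subsection{Technical Contributions}

\subsubsection{Previous Algorithms \& Challenges}

A node has \emph{slack} when it has more available colors than competing neighbors. Once its slack is proportional to its degree, it can try many colors at a time and finish in $O(\log^* n)$ rounds. This method is called \multitrial\ \cite{SW10}. One random color trial gives each node slack proportional to the sparsity of its neighborhood \cite{Ree98,EPS15}. The main task is therefore to bring each node's degree down to its sparsity.

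Earlier algorithms do this by computing an almost-clique decomposition and handing out distinct colors in each almost-clique. In \cite{FGH23}, an almost-clique builds a colorful matching so that enough colors remain unused in it, learns those colors through random relay groups, and samples a permutation of its members by a distributed protocol.
\begin{quote}
\emph{Challenge 1: Reduce degrees without agreeing on a set of nodes, a set of colors, or a permutation.}
\end{quote}

The broadcast version of \multitrial\ in \cite{FGH23} needs lists that are known to neighbors. Colors are reserved for it, and three types of almost-cliques are analyzed to show that the reserve has the right size.
\begin{quote}
\emph{Challenge 2: Run \multitrial\ when neighbors do not know each other's palettes.}
\end{quote}

The densest nodes get too little slack for high-probability bounds. They borrow it from \emph{put-aside sets} \cite{HNT21}, which are chosen inside almost-cliques and colored last. In \cite{FGH23}, the surrounding almost-clique relays their messages.
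\begin{quote}
\emph{Challenge 3: Find and color put-aside sets with no almost-clique to help.}
\end{quote}

\subsubsection{Our Algorithm}

An argument in the style of Newman \cite{New91} lets a node reveal all its random choices to its neighbors in one broadcast. We use this in all three solutions.

\paragraph{Simulated Greedy Trial.}
This is the main new step. Every node orders the colors at random. A node $x$ lets the members of its neighborhood, in order of identifier, take their favorite remaining color from the palette of $x$. It does this privately, and then tries the color that it took itself. The colors remaining in the runs of two nodes never differ by more than their neighborhoods do. Hence most neighbors of $x$ try exactly the color that $x$ predicted, and the predicted colors are distinct. One trial takes the ratio of degree to slack from $r$ to $O(\log(2+r))$.

\paragraph{Multi-Color Trial.}
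Each node claims a random subset of the whole color space, regardless of its palette, and yields to neighbors of larger degree. Those neighbors claim colors at a lower rate, so in expectation they block at most half of any palette.

\paragraph{Put-Aside Sets.}
We sample nodes of low slack and keep those that have the same sampled neighborhood as most of their sampled neighbors. The kept nodes always induce disjoint cliques. In a true clique everyone hears every broadcast, so no relays are needed.

\subsection{Related Work}

\paragraph{Distributed $(\Delta+1)$-Coloring.}
The closest works are \cite{FGH23} and \cite{HNT21}. We keep the outline of \cite{HNT21}: generate slack, color outliers, put some nodes aside, reduce degrees, run \multitrial, and color the nodes put aside. Later $O(\log^* n)$-round algorithms for restricted communication \cite{FHN24,HJ26} still compute an almost-clique decomposition; see also Flin's thesis \cite{Fli25} on bandwidth-constrained coloring. We know of no earlier $O(\log^* n)$-round algorithm for general high-degree graphs that avoids the decomposition. The proof in \cite{FGH23} imports the decomposition and the colorful matching from \cite{FGH24}, and it also imports slack generation, \multitrial, and the construction of put-aside sets. We do not need the first two, and we prove the other three.

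Several of our steps adapt known ideas. Newman's argument was brought to distributed coloring in \cite{HN23,HNT21}. Our \multitrial\ applies Luby's marking rule \cite{Lub86} to each color separately; related versions compete color by color \cite{Kuh09} or orient the conflicts \cite{CLP20}. Lemma~\ref{lem:cliques} is a streamlined form of the procedures \textsc{CompressTry} and \textsc{Relabel} of \cite{FGH23}. Counting later neighbors as slack in a greedy run is also the basis of asymmetric palette sparsification \cite{AY25}. For small $\Delta$ we follow \cite{HNT21,FGH23} in combining shattering \cite{BEPS16} with \cite{GK21}.

\paragraph{Stable Assignments.}
Greedy assignment by random preference lists is hashing with uniform probing. Its stability under small changes of the input was used for load balancing by Aspnes, Yang, and Yin \cite{AYY07}; see \cite{BKP22} for a related problem. Comparing two sets through their first elements in a common random order is the min-wise sampling of Broder \cite{Bro97}. Our contribution is to use this stability in place of coordination.

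\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects tools, including \multitrial. Section~\ref{sec:alg} presents the algorithm for high degrees and proves Theorem~\ref{thm:main}. Section~\ref{sec:low} supplies the case of low degrees.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Let $D=\Delta+1$, so that the colors are $[D]=\{1,\dots,D\}$. We may assume that $D\le n$ and that $n$ exceeds a large constant. We write $N[v]$ for the set consisting of $v$ and its neighbors in $G$, whether colored or not. A node is \emph{earlier} than another if its identifier is smaller. A node \emph{tries} a color by broadcasting it, and \emph{keeps} it permanently unless an earlier neighbor tries the same color in that round. Nodes announce the colors they keep. Thus each $v$ knows its \emph{palette} $\Psi(v)$, the set of colors held by none of its neighbors.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, where the constant $c$ can be made as large as we like. We take union bounds over polynomially many such events without comment. For a large constant $C$, let
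\[
\lambda=\lceil C\log n\rceil\qquad\text{and}\qquad \ell=\log^{1+\delta/3}n .
\]
Then $\lambda=o(\ell)$, and $\ell^2=o(D)$ when $\Delta\ge\log^{2+\delta}n$. Hidden constants depend only on $c$ and $\delta$, so all iteration counts can be fixed in advance.

\subsection{Sparsity}

\begin{definition}[Mismatch and Sparsity]
The \emph{mismatch} of nodes $u,v$ and the \emph{sparsity} of $v$ are
\[
m(u,v)=D-|N[u]\cap N[v]|\qquad\text{and}\qquad \zeta_v=\frac1D\sum_{u\in N[v]}m(u,v).
\]
Nodes $u$ and $v$ are \emph{close} if $m(u,v)\le D/4$.
\end{definition}

These quantities appear only in the analysis. Note that $|N[u]\setminus N[v]|\le m(u,v)$. We also have the triangle inequality $m(u,v)\le m(u,w)+m(w,v)$, because $N[u]\cap N[w]$ and $N[v]\cap N[w]$ lie in a common set of size at most $D$.

\begin{lemma}\label{lem:close}
For every node $v$:
\begin{enumerate}[label=(\alph*),nosep]
\item at most $4\zeta_v$ nodes of $N[v]$ are not close to $v$;
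\item at most $2\zeta_v$ nodes outside $N[v]$ are close to $v$;
\item if $u$ is close to $v$, then $m(u,v)\le2(\zeta_u+\zeta_v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Markov's inequality. For (b), the number of edges leaving $N[v]$ is $\sum_{w\in N[v]}|N[w]\setminus N[v]|\le D\zeta_v$, and each close node outside $N[v]$ receives at least $D/2$ of them. For (c), average the triangle inequality over the nodes $w\in N[u]\cap N[v]$, of which there are at least $D/2$.
\end{proof}

\subsection{Concentration Inequalities}

In the following form of the Chernoff bound, the conditional means may be random. We apply it with $t=\lambda$ unless we say otherwise.

\begin{lemma}\label{lem:chernoff}
Suppose that step $i$ of a finite random process determines $X_i\in[0,1]$, and let $q_i$ be the expectation of $X_i$ given all previous steps. For $t>0$, each of the inequalities
\[
\sum_i X_i\le 2\sum_i q_i+t\qquad\text{and}\qquad\sum_i X_i\ge\frac12\sum_i q_i-t
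\]
holds with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Given the previous steps, convexity yields $\Exp[e^{X_i}]\le1+(e-1)q_i\le e^{2q_i}$ and $\Exp[e^{-X_i}]\le1-(1-1/e)q_i\le e^{-q_i/2}$. So $\exp(\sum_i (X_i-2q_i))$ and $\exp(\sum_i(q_i/2-X_i))$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\begin{fact}[McDiarmid \cite{McD89}]\label{fact:mcd}
Let $f$ be a function of $M$ independent random variables that changes by at most $a$ when one variable is changed. Then $\Pr(f>\Exp f+t)\le\exp(-2t^2/(Ma^2))$ for all $t>0$.
\end{fact}

\subsection{Open Coins}

In an \emph{open-coin} algorithm, every node receives an independent random string from a finite probability space that depends only on $n$ and $\Delta$. Every node also sees the strings of its neighbors for free. The nodes then run a deterministic \bcongest\ algorithm.

\begin{lemma}\label{lem:coins}
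Let $c$ be a positive integer. If a $T$-round open-coin coloring algorithm fails with probability at most $n^{-c}$ on every input, then some $(T+1)$-round \bcongest\ algorithm fails with probability at most $3n^{-c}$ on every input.
\end{lemma}

\begin{proof}
Fix a table of $M=n^{2c+5}$ strings. Each node broadcasts a uniformly random index in $[M]$ and uses that entry as its string. For an input $G$, let $f_G$ be the probability that the indices are distinct and the algorithm fails.

Now draw the entries of the table independently from the space of strings. Distinct indices give independent strings, so $\Exp f_G\le n^{-c}$. Any one entry is used with probability at most $n/M$, so changing it moves $f_G$ by at most $n/M$. By Fact~\ref{fact:mcd}, $\Pr(f_G>2n^{-c})\le e^{-2n^3}$. There are only $2^{O(n^2)}$ graphs with identifiers, so some table has $f_G\le2n^{-c}$ for all of them. All nodes use the first such table. Finally, two indices coincide with probability at most $n^2/M\le n^{-c}$.
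\end{proof}

We work with open coins until the end of Section~\ref{sec:alg}. A string holds a separate independent sample for every round and every random choice that a node might have to make in it. Each step therefore uses fresh randomness.

\subsection{Distributed Coloring with Slack}

\begin{definition}[Slack]
Let $H$ be a set of uncolored nodes and let $v\in H$. We write $d_H(v)$ for the number of neighbors of $v$ in $H$, and let $\slack_H(v)=|\Psi(v)|-|N[v]\cap H|$.
\end{definition}

Nodes leave $H$ when they get colored. Slack is nonnegative. It never decreases when nodes of $H$ get colored, since each removes at most one color from a palette.

\begin{lemma}[Multi-Color Trial]\label{lem:mct}
If every $v\in H$ has $\slack_H(v)=\Omega(d_H(v)+\ell)$, then an open-coin algorithm, \multitrial, colors $H$ in $O(\log^* n)$ rounds w.h.p.
\end{lemma}

\begin{proof}
Let $b_v$ be the initial slack of $v$, and let $b=\min_v b_v=\Omega(\ell)$. The palette of an uncolored $v$ always has at least $b_v$ colors. Split $H$ at random into a large constant number of classes. By Lemma~\ref{lem:chernoff}, w.h.p.\ each $v$ has at most $b_v/40$ neighbors in its class. We color the classes one after another, repeating the following iteration in each.

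Every uncolored $v$ in the class broadcasts its number $d(v)$ of uncolored neighbors in the class. If $d(v)=0$, it takes any color of its palette. Otherwise it \emph{claims} each color of $[D]$ independently with probability $1/(2d(v))$. Its neighbors know these claims, as the coins are open. Order the nodes by decreasing $d(v)$, breaking ties by identifier. Call a color of $\Psi(v)$ \emph{free} for $v$ if no preceding neighbor claims it. If $v$ claims a free color, it takes one. The coloring stays proper.

Suppose that $d(v)\le b_v/x$ for all $v$, where $x\ge40$. Each color of $\Psi(v)$ is free with probability at least $1/2$, independently of the others. So w.h.p.\ every $v$ has at least $b_v/4-\lambda\ge b_v/5$ free colors. Call $v$ \emph{unlucky} if it has at least $b_v/5$ free colors and stays uncolored. Given the claims of all preceding nodes, this has probability at most $e^{-b_v/(10d(v))}\le e^{-x/10}$. If $x\ge10\lambda$, the whole class is thus colored w.h.p. Otherwise, let
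\[
x'=x\cdot\min\{e^{x/40},\,b/(20\lambda)\}\qquad\text{and}\qquad j=\lceil b_v/x'\rceil .
\]
The probability that $v$ has at least $j$ unlucky neighbors is at most
\[
\binom{d(v)}{j}e^{-xj/10}\le\Big(\frac{ex'}{x}\,e^{-x/10}\Big)^j\le e^{-xj/20}\le e^{-\lambda}.
\]
So w.h.p.\ the assumption holds with $x'$ in the next iteration. Starting from $x=40$, the term $e^{x/40}$ exceeds $b/(20\lambda)=\Omega(\log^{\delta/3}n)$ after $O(\log^* n)$ iterations. After $O(1/\delta)$ more, $x\ge10\lambda$.
\end{proof}

\section{Algorithm and Analysis}\label{sec:alg}

In Sections~\ref{sec:setup}--\ref{sec:cliques} we assume $\Delta\ge\log^{2+\delta}n$.

\begin{algo}[Coloring High-Degree Graphs]\label{alg:main}\leavevmode
\begin{enumerate}
\item \textbf{Setting up.}
\begin{enumerate}[label=(\roman*)]
\item \emph{Slack generation.} With probability $1/20$, each node tries a uniform color in $[D]$. Then every node $v$, colored or not, broadcasts
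\[
t_v=D-\#\{\text{distinct colors held in }N[v]\}-\#\{\text{uncolored nodes in }N[v]\}.
\]
Let $s_v=t_v+\ell$. These values are never updated.
\item \emph{Outliers.} Rank all nodes by increasing $t_v$, breaking ties by identifier. A node $v$ is an \emph{inlier} if fewer than $D/2$ nodes of $N[v]$ have lower rank, and an \emph{outlier} otherwise. Run \multitrial\ on the uncolored outliers.
\item \emph{Put-aside set.} Select a set $P$ of uncolored nodes that induces small disjoint cliques.
\end{enumerate}
\item \textbf{Simulated Greedy Trial.} Let $H$ be the set of uncolored nodes outside $P$. Run \greedytrial\ on $H$ for $O(\log^* n)$ iterations.
\item \textbf{Multi-Color Trial.} Run \multitrial\ on what remains of $H$.
\item \textbf{Coloring the Put-Aside Set.} Color each clique of $P$ on its own.
\end{enumerate}
\end{algo}

For an uncolored node, $t_v$ is its slack among all uncolored nodes after Step 1(i). Hence, at any later time and for any set $U\ni v$ of uncolored nodes,
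\begin{equation}\label{eq:slack}
\slack_U(v)\ge t_v+\#\{\text{uncolored neighbors of $v$ outside }U\}.
\end{equation}

\subsection{Step 1: Setting up}\label{sec:setup}

We first show that the observed value $s_v$ bounds the sparsity, which no node has to compute. Let $A=6400$.

\begin{lemma}[Slack Generation]\label{lem:slack}
After Step 1(i), w.h.p., every node $v$ has at most $D/8$ colored nodes in $N[v]$ and satisfies $\zeta_v\le As_v$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chernoff}, w.h.p.\ at most $D/10+\lambda\le D/8$ nodes of each $N[v]$ try a color. Call this event $\mathcal E$.

Fix $v$. For $u\in N[v]$, let $Y_u$ be the set of nodes of $N[v]\setminus N[u]$ that are earlier than $u$. Then $\mu=\sum_u|Y_u|$ is the number of non-edges in $N[v]$. Let $Z_u$ be the set of colors that are kept by a node of $N[v]$ earlier than $u$ and are tried by no earlier neighbor of $u$.

To bound $|Z_u|$, reveal the choices of $N[u]$ first, and then all others by increasing identifier. Call $y\in Y_u$ \emph{good} if it tries a color that is tried neither in $N[u]$ nor by a node of $N[y]\cup N[v]$ earlier than $y$. Good nodes keep their colors, and these are distinct members of $Z_u$. On $\mathcal E$, at most $3D/8$ colors are excluded for $y$, so its conditional probability of being good is at least $1/40$. By Lemma~\ref{lem:chernoff}, $|Z_u|\ge|Y_u|/80-\lambda$ w.h.p.

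Now reveal all choices by increasing identifier instead. The set $Z_u$ is determined before $u$ chooses, and $u$ tries a color of $Z_u$ with conditional probability $|Z_u|/(20D)$. So w.h.p.\ the number $R$ of nodes $u\in N[v]$ that do so satisfies
\[
R\ge\frac1{40D}\sum_{u\in N[v]}|Z_u|-\lambda\ge\frac{\mu}{3200D}-2\lambda .
\]
Each of these nodes keeps a color already held by an earlier node of $N[v]$, so $t_v\ge D-|N[v]|+R$. Since $m(u,v)=D-|N[v]|+|N[v]\setminus N[u]|$, we conclude that
\[
\zeta_v\le D-|N[v]|+2\mu/D\le A(t_v+2\lambda)\le As_v.\qedhere
\]
\end{proof}

From now on we assume the conclusion of Lemma~\ref{lem:slack}.

\begin{lemma}[Inliers]\label{lem:inliers}
Let $x$ be any node.
\begin{enumerate}[label=(\alph*),nosep]
\item If $|N[x]|\ge D/4$, then after Step 1(i) the set $N[x]$ contains at least $D/8-4As_x$ uncolored inliers that are close to $x$.
\item Every inlier $v$ close to $x$ has $s_v\le5As_x$ and $m(v,x)=O(s_x)$.
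\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the $\lceil D/4\rceil$ nodes of lowest rank in $N[x]$. At most $D/8$ of them are colored, and at most $4\zeta_x\le4As_x$ are not close to $x$. Let $u$ be any of the others. Among the nodes of $N[u]$ ranked below $u$, fewer than $D/4$ lie in $N[x]$ and at most $m(u,x)\le D/4$ lie outside. So $u$ is an inlier.

(b) The set $N[v]\cap N[x]$ has at least $3D/4$ nodes, and fewer than $D/2$ of them rank below $v$. So at least $D/4$ nodes $w\in N[x]$ have $t_w\ge t_v$. By averaging, one of them has $m(w,x)\le4\zeta_x$. Each node of $N[x]\setminus N[w]$ accounts for at most one color or one uncolored node in the definition of $t_x$, so $t_w\le t_x+m(w,x)$. Therefore $s_v\le s_x+4\zeta_x\le5As_x$. By Lemma~\ref{lem:close}(c), $m(v,x)\le2A(s_v+s_x)=O(s_x)$.
\end{proof}

\begin{corollary}\label{cor:outliers}
Step 1(ii) colors all outliers in $O(\log^* n)$ rounds w.h.p.
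\end{corollary}

\begin{proof}
An outlier $v$ has $|N[v]|\ge D/2$. By \eqref{eq:slack} and Lemma~\ref{lem:inliers}(a), its slack among the uncolored outliers is at least $\max\{t_v,\ D/8-4A(t_v+\ell)\}=\Omega(D)$. Apply Lemma~\ref{lem:mct}.
\end{proof}

\paragraph{The Put-Aside Set.}
Let $L$ be the set of nodes that are still uncolored and have $s_v\le10A\ell$. Each node of $L$ joins a sample $S$ independently with probability $p=\ell/D$. Call $u,v\in S$ \emph{twins} if $N[u]\cap S=N[v]\cap S$; in particular, every node of $S$ is its own twin. Define
\[
P=\{v\in S:\text{ more than half of the nodes of $N[v]\cap S$ are twins of }v\}.
\]
To compute $P$, every $v\in S$ draws $\lambda$ random bits and broadcasts the bitwise XOR of the strings drawn in $N[v]\cap S$. Twins broadcast the same value, while two nodes that are not twins do so with probability $2^{-\lambda}$. This takes $O(1)$ rounds and is correct w.h.p.

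\begin{lemma}[Put-Aside Set]\label{lem:aside}
W.h.p., every component of $G[P]$ is a clique of at most $3\ell$ nodes, and every uncolored $x$ with $t_x\le\ell$ has $|N[x]\cap P|\ge\ell/20$.
\end{lemma}

\begin{proof}
Suppose $u,v\in P$ are adjacent but not twins. All twins of $u$ lie in $N[v]\cap S$, where the twins of $v$ form a majority. So $v$ has more twins than $u$. By symmetry $u$ has more twins than $v$, which is absurd. Thus the components of $G[P]$ are classes of twins, and hence cliques. By Lemma~\ref{lem:chernoff}, w.h.p.\ $|N[v]\cap S|\le2\ell+\lambda\le3\ell$ for all $v$.

Nodes of $L$ have sparsity $O(\ell)$ and $m(v,v)\le t_v=O(\ell)$. By Lemma~\ref{lem:close}(c), close nodes of $L$ have mismatch $O(\ell)=o(D)$. By the triangle inequality, closeness is therefore an equivalence relation on $L$. Call two distinct nodes of $L$ \emph{partners} if they are adjacent but not close, or close but not adjacent. By Lemma~\ref{lem:close}(a) and (b), every node has at most $\beta=60A^2\ell$ partners.

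Let $x$ be uncolored with $t_x\le\ell$. Then $x\in L$ and $|N[x]|\ge D-\ell$. Let $K\subseteq L$ be its equivalence class. We have $|K|\le2D$ by Lemma~\ref{lem:close}(b). The inliers given by Lemma~\ref{lem:inliers}(a) lie in $L$ by Lemma~\ref{lem:inliers}(b), so $|K\cap N[x]|\ge D/9$. Hence w.h.p.
\begin{equation}\label{eq:sample}
|S\cap K\cap N[x]|\ge\ell/18-\lambda .
\end{equation}

Let $W$ be the set of nodes of $K$ that have a partner in $S$. Give each $z\in L$ a weight equal to its number of partners in $K$ divided by $\beta$. The weights lie in $[0,1]$ and sum to at most $|K|$, and $|W|$ is at most $\beta$ times the weight of $S$. So w.h.p.\ $|W|\le\beta(4\ell+\lambda)=O(\ell^2)$.

Next, reveal $S$ by increasing identifier and count the nodes of $S\cap K$ that have an earlier partner in $S$. The conditional probabilities sum to at most $p|W|$, so w.h.p.\ the count is at most $2p|W|+\lambda$. The reverse order handles later partners. Thus
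\[
|W\cap S|\le4p|W|+2\lambda=O(\ell^3/D)+2\lambda=o(\ell).
\]
Every $v\in(S\cap K)\setminus W$ has $N[v]\cap S=S\cap K$. These nodes are twins, and by \eqref{eq:sample} they form more than half of $S\cap K$. So they all lie in $P$. By \eqref{eq:sample} again, at least $\ell/20$ of them lie in $N[x]$.
\end{proof}

\subsection{Step 2: Simulated Greedy Trial}\label{sec:greedy}

\begin{algo}[\greedytrial, on a set $H$ of uncolored nodes]\leavevmode
\begin{enumerate}
\item Every $u\in H$ draws a uniformly random \emph{preference order} on $[D]$.
\item Every $x\in H$ performs the following run locally. It starts with a \emph{pool} equal to $\Psi(x)$ and visits the nodes $u\in N[x]\cap H$ by increasing identifier. It assigns to $u$ the color $g_x(u)$ that $u$ likes best in the pool, and removes this color from the pool.
\item Every $x\in H$ tries the color $g_x(x)$.
\end{enumerate}
\end{algo}

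With open coins, this takes $O(1)$ rounds. The pool suffices because slack is nonnegative. Let $F_x(v)$ denote the pool of $x$ once all nodes of $N[x]\cap H$ earlier than $v$ have been visited. The analysis rests on the following deterministic fact.

\begin{lemma}[Stability]\label{lem:stable}
For all $x,v\in H$, we have $|F_x(v)\sd F_v(v)|\le|N[x]\sd N[v]|$.
\end{lemma}

\begin{proof}
Follow the runs of $x$ and $v$ side by side, and track the size of the symmetric difference of their pools. At the start, it is at most the number of colored nodes in $N[x]\sd N[v]$. An uncolored node of $N[x]\sd N[v]$ is visited in at most one run, so it adds at most one.

A node visited in both runs adds nothing. This is clear if it gets the same color twice. Otherwise, the color it prefers among the two lies in only one pool. Removing that color lowers the difference by one, and removing the other raises it by at most one.
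\end{proof}

\begin{lemma}\label{lem:greedy}
Let $x\in H$, and let $v_1,\dots,v_d$ be its neighbors in $H$ by decreasing identifier. W.h.p., the number of them that \greedytrial\ leaves uncolored is at most
\[
2\lambda+4\sum_{i=1}^d\min\Big\{1,\ \frac{3\,m(v_i,x)}{\slack_H(x)+i}\Big\}.
\]
\end{lemma}

\begin{proof}
Reveal the preference orders by increasing identifier. When we reach $v=v_i$, the pools $F_x(v)$ and $F_v(v)$ are determined, and so are the colors tried by all earlier nodes. The favorite color of $v$ in $F_x(v)\cup F_v(v)$ is uniform in this set. Call $v$ \emph{bad} if this color
\begin{itemize}[nosep]
\item lies in $F_x(v)\sd F_v(v)$, or
\item is tried by an earlier node of $N[v]\setminus N[x]$.
\end{itemize}
By Lemma~\ref{lem:stable}, at most $3m(v,x)$ colors make $v$ bad. The run of $x$ has visited at most $d-i+1$ nodes so far, so $|F_x(v)|\ge\slack_H(x)+i$. The conditional probability that $v$ is bad is thus at most the $i$-th term of the sum. By Lemma~\ref{lem:chernoff}, it suffices to show that the number of $v_i$ left uncolored is at most twice the number of bad ones.

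A neighbor $v$ that is not bad tries $g_v(v)=g_x(v)$. If it fails, the same color is tried by an earlier node $u\in N[x]\cap H$. As $g_x$ is injective, $g_u(u)=g_x(v)\neq g_x(u)$. So $u\ne x$, and $u$ is bad. Moreover $u$ determines $v$, again because $g_x$ is injective.
\end{proof}

\begin{corollary}\label{cor:degree}
Suppose that $H$ consists of inliers and that $\slack_H(x)=\Omega(s_x)$ for all $x\in H$. After $O(\log^* n)$ iterations of \greedytrial, w.h.p.\ every $x\in H$ has $d_H(x)=O(s_x)$.
\end{corollary}

\begin{proof}
The assumptions persist as nodes get colored. At most $4\zeta_x=O(s_x)$ neighbors of $x$ are not close to $x$. Its other neighbors $v\in H$ have $m(v,x)=O(s_x)$ by Lemma~\ref{lem:inliers}(b). By Lemma~\ref{lem:greedy}, one iteration takes the degree of $x$ from $d$ to
\[
O\Big(s_x+\sum_{i=1}^d\frac{s_x}{s_x+i}\Big)=O\big(s_x\log(2+d/s_x)\big).
\]
So the ratio $r=d/s_x\le n$ becomes $O(\log(2+r))$. After $O(\log^* n)$ iterations it is $O(1)$.
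\end{proof}

\subsection{Step 4: Coloring the Put-Aside Set}\label{sec:cliques}

\begin{lemma}\label{lem:cliques}
If every component induced by the uncolored nodes is a clique of at most $3\ell$ nodes, then the coloring can be completed in $O(1)$ rounds w.h.p.
\end{lemma}

\begin{proof}
Let $Q$ be a component and let $r=|Q|$. Each $v\in Q$ selects a list of $r$ colors from its palette, which is possible because slack is nonnegative.

We first give the colors short names. The earliest node of $Q$ draws $\lambda$ uniformly random functions $[D]\to[r^3]$, which all of $Q$ can see. Each function is injective on every list with probability at least $1-r\binom r2/r^3\ge1/2$. Every node broadcasts $\lambda$ bits telling which functions are injective on its own list. W.h.p.\ some function suits all nodes; let $h$ be the first. The \emph{name} of a color is its image under $h$. Each node now has a list of $r$ names of $O(\log\log n)$ bits. It suffices to choose distinct names from these lists, as colors with distinct names are distinct.

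Let $k=\lceil\log n/\log\log n\rceil$. Each node broadcasts $k$ independent uniform names from its list, using $O(\log n)$ bits. All nodes then compute the same greedy assignment: by increasing identifier, each node takes the first name it sent that is not yet taken, if there is one. The $i$-th node from the end has at least $i$ untaken names in its list. It therefore fails with probability at most $e^{-ik/r}$, whatever the earlier nodes did. Since $r\le3\log^{4/3}n$, the probability that at least $k$ nodes fail is at most
\[
\binom rk e^{-(1+\dots+k)k/r}\le\exp\Big(k\ln r-\frac{k^3}{2r}\Big)=n^{-\omega(1)} .
\]
So w.h.p.\ some number $r'<k$ of nodes remain, and each has at least $r'$ untaken names. Each broadcasts $r'$ of them, and a second greedy pass serves everyone.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\Delta<\log^{2+\delta}n$, apply Lemma~\ref{lem:low} below. Otherwise run Algorithm~\ref{alg:main}. All of the following holds w.h.p.

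By Corollary~\ref{cor:outliers}, Step 1 takes $O(\log^* n)$ rounds and leaves only inliers uncolored. Let $x\in H$. If $t_x>\ell$, then $t_x\ge s_x/2$. If $t_x\le\ell$, then $x$ has at least $\ell/20\ge s_x/40$ neighbors in $P$ by Lemma~\ref{lem:aside}. In both cases \eqref{eq:slack} gives $\slack_H(x)\ge s_x/40$.

By Corollary~\ref{cor:degree}, Step 2 ends with $d_H(x)=O(s_x)$ for all $x\in H$. As $s_x\ge\ell$, Lemma~\ref{lem:mct} applies, and Step 3 colors the rest of $H$ in $O(\log^* n)$ rounds. Step 4 colors $P$ in $O(1)$ rounds by Lemmas~\ref{lem:aside} and~\ref{lem:cliques}. Finally, Lemma~\ref{lem:coins} turns this open-coin algorithm into a \bcongest\ algorithm with one more round.\qed

\section{Coloring Low-Degree Graphs}\label{sec:low}

As in \cite{FGH23}, the term $O(\log^3\log n)$ comes from the following deterministic algorithm.

\begin{fact}[{Ghaffari and Kuhn \cite[Theorem 1.1 and Section 4.2]{GK21}}]\label{fact:gk}
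Consider a graph with at most $N$ nodes in which each node $v$ has a list of at least $\deg(v)+1$ colors from $[\mathcal C]$. Given a proper coloring with at most $\mathcal C$ colors, a deterministic \congest\ algorithm colors the graph from the lists in $O(\log^2\mathcal C\cdot\log N)$ rounds, using messages of $O(\log\mathcal C)$ bits.
\end{fact}

The given coloring stands in for identifiers, from which that algorithm begins by computing an $O(\Delta^2)$-coloring with Linial's color reduction \cite{Lin92}. We make the uncolored components so small that all the messages a node sends in one of its rounds fit in a single broadcast.

\begin{lemma}\label{lem:low}
If $\Delta\le\log^3n$, then $G$ can be $(\Delta+1)$-colored in $O(\log^3\log n)$ rounds of \bcongest\ w.h.p.
\end{lemma}

\begin{proof}
Let $k=\lceil\log n/\log\log n\rceil$.

\emph{Shattering.} Repeat the following trial. Each uncolored $v$ broadcasts its number $d(v)$ of uncolored neighbors. Order the nodes by increasing $d(v)$, breaking ties by identifier. Each uncolored node is \emph{active} with probability $1/4$. An active node broadcasts a uniform color of its palette and keeps it unless a preceding neighbor broadcast the same color.

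Fix a set $T$ of $k$ uncolored nodes, and reveal the choices in this order. If $v\in T$ has $a_v$ active preceding neighbors, it gets colored with conditional probability $q_v\ge\frac14\big(1-\frac{a_v}{d(v)+1}\big)$. Let $w_u$ be the sum of $1/(d(v)+1)$ over the neighbors $v\in T$ that $u$ precedes. Then
\[
\sum_{v\in T}\frac{a_v}{d(v)+1}=\sum_{u\text{ active}}w_u .
\]
The choice of order gives $w_u\le1$, and clearly $\sum_uw_u\le k$. Apply Lemma~\ref{lem:chernoff} twice with $t=k/20$. Except with probability $2e^{-k/20}$, the displayed sum is at most $11k/20$, so that $\sum_{v\in T}q_v\ge9k/80$, and at least $9k/160-k/20>0$ nodes of $T$ get colored.

Hence a fixed set of $k$ nodes stays entirely uncolored for $\tau$ trials with probability at most $(2e^{-k/20})^\tau$. Every connected set of $k$ nodes is traced by a walk of fewer than $2k$ steps, so there are at most $nD^{2k}=\poly(n)$ such sets. After $\tau=O(\log\log n)$ trials, w.h.p.\ every uncolored component has fewer than $k$ nodes.

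\emph{Finishing.} For an uncolored $v$, consider the identifiers of the uncolored nodes in $N[v]$. The product of their pairwise differences has $O(k^2\log n)$ prime factors. So they are distinct modulo some prime $\pi_v\le\poly(\log n)$, which $v$ broadcasts. The pairs $(\pi_v,\ \ID(v)\bmod\pi_v)$ properly color the uncolored nodes with $\poly(\log n)$ colors.

Apply Fact~\ref{fact:gk} to each component, with the palettes as lists, $N=k$, and $\mathcal C=\poly(\log n)$. It takes $O(\log^3\log n)$ rounds. To simulate a round, $v$ tags its message for each uncolored neighbor $u$ with $\ID(u)\bmod\pi_v$ and broadcasts all the messages together. This uses $k\cdot O(\log\log n)=O(\log n)$ bits.
\end{proof}

\begin{thebibliography}{HKMT21}
\small

\bibitem[AY25]{AY25} S.~Assadi and H.~Yazdanyar. Simple sublinear algorithms for $(\Delta+1)$ vertex coloring via asymmetric palette sparsification. In \emph{SOSA}, 2025.

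\bibitem[AYY07]{AYY07} J.~Aspnes, Y.~R. Yang, and Y.~Yin. Path-independent load balancing with unreliable machines. In \emph{SODA}, 2007. arXiv:cs/0607026.

\bibitem[BEPS16]{BEPS16} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 63(3), 2016.

\bibitem[BKP$^+$22]{BKP22} A.~Berger, W.~Kuszmaul, A.~Polak, J.~Tidor, and N.~Wein. Memoryless worker-task assignment with polylogarithmic switching cost. In \emph{ICALP}, 2022. arXiv:2008.10709.

\bibitem[Bro97]{Bro97} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[CLP20]{CLP20} Y.-J. Chang, W.~Li, and S.~Pettie. Distributed $(\Delta+1)$-coloring via ultrafast graph shattering. \emph{SIAM J. Comput.}, 49(3):497--539, 2020.

\bibitem[EPS15]{EPS15} M.~Elkin, S.~Pettie, and H.-H. Su. $(2\Delta-1)$-edge-coloring is much easier than maximal matching in the distributed setting. In \emph{SODA}, 2015.

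\bibitem[FGH$^+$23]{FGH23} M.~Flin, M.~Ghaffari, M.~M. Halld\'orsson, F.~Kuhn, and A.~Nolin. Coloring fast with broadcasts. In \emph{SPAA}, 2023. arXiv:2304.09844.

\bibitem[FGH$^+$24]{FGH24} M.~Flin, M.~Ghaffari, M.~M. Halld\'orsson, F.~Kuhn, and A.~Nolin. A distributed palette sparsification theorem. In \emph{SODA}, 2024. arXiv:2301.06457.

\bibitem[FHN24]{FHN24} M.~Flin, M.~M. Halld\'orsson, and A.~Nolin. Decentralized distributed graph coloring: Cluster graphs. arXiv:2405.07725, 2024.

\bibitem[Fli25]{Fli25} M.~Flin. \emph{Distributed Vertex Coloring in Bandwidth Constrained Models}. PhD thesis, Reykjav\'ik University, 2025.

\bibitem[GK21]{GK21} M.~Ghaffari and F.~Kuhn. Deterministic distributed vertex coloring: Simpler, faster, and without network decomposition. In \emph{FOCS}, 2021. arXiv:2011.04511.

\bibitem[HJ26]{HJ26} M.~M. Halld\'orsson and A.~Janfaza. Fast distributed $(\Delta+1)$-coloring with near-linear total communication. arXiv:2612.37184, 2026.

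\bibitem[HKMT21]{HKMT21} M.~M. Halld\'orsson, F.~Kuhn, Y.~Maus, and T.~Tonoyan. Efficient randomized distributed coloring in CONGEST. In \emph{STOC}, 2021.

\bibitem[HKNT22]{HKNT22} M.~M. Halld\'orsson, F.~Kuhn, A.~Nolin, and T.~Tonoyan. Near-optimal distributed degree+1 coloring. In \emph{STOC}, 2022.

\bibitem[HN23]{HN23} M.~M. Halld\'orsson and A.~Nolin. Superfast coloring in CONGEST via efficient color sampling. \emph{Theor. Comput. Sci.}, 948:113711, 2023.

\bibitem[HNT21]{HNT21} M.~M. Halld\'orsson, A.~Nolin, and T.~Tonoyan. Ultrafast distributed coloring of high degree graphs. arXiv:2105.04700, 2021.

\bibitem[HNT22]{HNT22} M.~M. Halld\'orsson, A.~Nolin, and T.~Tonoyan. Overcoming congestion in distributed coloring. In \emph{PODC}, 2022.

\bibitem[HSS18]{HSS18} D.~G. Harris, J.~Schneider, and H.-H. Su. Distributed $(\Delta+1)$-coloring in sublogarithmic rounds. \emph{J. ACM}, 65(4), 2018.

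\bibitem[Joh99]{Joh99} \"O.~Johansson. Simple distributed $\Delta+1$-coloring of graphs. \emph{Inf. Process. Lett.}, 70(5):229--232, 1999.

\bibitem[Kuh09]{Kuh09} F.~Kuhn. Local multicoloring algorithms: Computing a nearly-optimal TDMA schedule in constant time. In \emph{STACS}, 2009.

\bibitem[Lin92]{Lin92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21(1):193--201, 1992.

\bibitem[Lub86]{Lub86} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 15(4):1036--1053, 1986.

\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188, 1989.

\bibitem[New91]{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 39(2):67--71, 1991.

\bibitem[Ree98]{Ree98} B.~A. Reed. $\omega$, $\Delta$, and $\chi$. \emph{J. Graph Theory}, 27(4):177--212, 1998.

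\bibitem[SW10]{SW10} J.~Schneider and R.~Wattenhofer. A new technique for distributed symmetry breaking. In \emph{PODC}, 2010.

\end{thebibliography}
\end{document}
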